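\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal D}
\newcommand{\Risk}{\mathrm{Risk}_A}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\M}{\mathsf M}
\newcommand{\fin}{\hfill$\star$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Optimal Design Against Joint \\ Training-Time and Deployment-Time Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model learned from data can be attacked twice: its training set can be tampered with, and its inputs can be perturbed once it is in use. This paper determines what can be guaranteed, with no knowledge of the data distribution, when both attacks take place. We consider any convex design problem in $d$ variables, any deployment-time adversarial regions, and an attacker who inspects the $N$ training points and replaces $q$ of them. We construct a design that, with confidence $1-\beta$, costs no more than the best design of adversarial risk $\eps$ and has adversarial risk at most
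$$
\eps+C\left(\sqrt{\frac{\eps\,(d+\ln(1/\beta))}{N}}+\frac{d(q+d)+\ln(1/\beta)}{N}\right).
$$
For $q\ge d$, this is optimal up to the universal constant $C$, already in linear Support Vector Regression (SVR). There, corrupting a fraction $\eta$ of the data adds a risk of order $d\eta$, against order $\eta$ when no deployment-time attack follows. The design is obtained from Brouwer's fixed point theorem. One step of the analysis requires no convexity, and it reduces agnostic to realizable learning for every zero-one loss without logarithmic factors.
\end{abstract}

\noindent\textbf{Keywords:} Adversarial Learning, Data Poisoning, Statistical Risk, Scenario Approach, Minimax Rates.

\section{Introduction}

Attacks on a learning system are usually classified by when they occur. \emph{Training-time} attacks alter the examples from which a model is learned, and \emph{deployment-time} attacks perturb the cases to which it is applied. An opponent need not choose between the two. In a backdoor attack, for instance, forged training examples prepare a weakness that a later perturbation exploits, \cite{ManojBlum}. \\

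Each attack is well understood on its own. For deployment-time attacks, Campi, Car\`e, Crespo, Garatti and Ramponi, \cite{Source}, certify the adversarial risk of SVR, and of general convex relaxed programs, without test data. Their work builds on the scenario approach, \cite{CalCam,CamGar08,CamGar11}, and further certificates have since appeared in \cite{Calafiore26,Simultaneous,TightOOD}. In binary classification, a line of work that began with \cite{MHS} has shown that deployment-time robustness does not increase the order of the sample complexity, \cite{Montasser26,HS26}. These results assume an i.i.d.\ training set, and the training-time attacks mentioned in \cite[Remark 4]{Source} are bounded deterministic displacements, which preserve independence. For training-time attacks alone, uniform convergence shows that replacing a fraction $\eta$ of the data adds $O(\eta)$ to the risk, \cite{KearnsLi,BEK}. \\

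Neither theory survives the addition of the other attack. Adversarial regions destroy uniform convergence, \cite{MHS}. Scenario arguments rest on the solution being determined by a few points that are independent of the others, whereas one forged point can carry information on the whole training set. The general reduction of \cite{BlancValiant} requires a sample size that grows with the size of the domain. The closest results are those of \cite{HKMMM}, on classification without deployment-time perturbations when the attacker knows the test point. There, the optimal error is of order $d\eta$, with $d$ the VC dimension. It is attained by majority votes, while a single linear classifier is obtained only at the price of a higher power of $d$. In this paper the training-time attacker does not know the test point, and the outcome must be a single decision of low cost. Our contributions are the following:
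\begin{itemize}
\item[\bf (i)] for every convex problem, we give a deterministic design whose cost and adversarial risk are guaranteed under both attacks (Theorem \ref{th:convex}). Its core is a topological fact: whichever $q$ points were forged, the design is a convex combination of $d+1$ solutions computed from genuine points only, with at most $(d+1)q$ points left out overall;
\item[\bf (ii)] we prove that the resulting term $dq/N$ cannot be avoided by any method. This settles the minimax risk for $q\ge d$ (Theorem \ref{th:svr}), and shows that deployment-time robustness does have a statistical cost once the training set can be corrupted;
\item[\bf (iii)] to obtain the optimal dependence on $\eps$, we prove a result on discarding data that applies to arbitrary learning schemes (Theorem \ref{th:general}). It gives a black-box reduction from agnostic to realizable learning at the optimal rate (Corollary \ref{cor:reduction}).
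\end{itemize}

Section \ref{sec:svr} presents the results for SVR, Section \ref{sec:convex} describes the design for general convex problems, and Section \ref{sec:general} treats arbitrary learning schemes. The proofs are collected in Sections \ref{sec:proof-general}--\ref{sec:proof-svr}.

\section{Support Vector Regression under joint attacks}\label{sec:svr}

Throughout, $[N]=\{1,\ldots,N\}$, $\beta\in(0,1)$ is a confidence parameter, and
$$
t:=\ln(1/\beta).
$$
The symbol $C$ denotes a universal constant whose value may change from line to line. All sets and maps are assumed to be measurable.

\subsection{The two attacks}

The genuine training set $\calD=(\delta_1,\ldots,\delta_N)$ consists of independent draws $\delta_i=(u_i,y_i)\in\R^d\times\R$ from an unknown probability $\prob$. We consider the band predictors
$$
\mathcal P(w)=\{(u,y): |y-w^\top u|\le 1/2\},\qquad w\in[-1,1]^d .
$$
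Offsets, adjustable widths and finite-dimensional feature maps are covered by Section \ref{sec:convex}. As in \cite{Source}, each point $\delta$ has an \emph{adversarial region} $A_\delta$, known to the user, which contains the points into which $\delta$ can be turned at deployment time.

\begin{definition}[Adversarial risk]
The adversarial risk of a band $\mathcal P$ is $\Risk(\mathcal P):=\prob\{\delta: A_\delta\not\subseteq\mathcal P\}$. \fin
\end{definition}

\begin{definition}[$q$-attack]
A $q$-attack is a map, possibly randomized, that turns $\calD$ into a list $\calD'=(\delta'_1,\ldots,\delta'_N)$ differing from $\calD$ in at most $q$ positions. The map may depend on $\prob$ and on the user's method. \fin
\end{definition}

The user knows $q$ and sees only $\calD'$.

\subsection{The optimal adversarial risk}

Say that $\prob$ \emph{has level $\eps$} if $\Risk(\mathcal P(w))\le\eps$ for some $w\in[-1,1]^d$.

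\begin{theorem}\label{th:svr}
Let $d\ge8$, $\eps\in[0,1/4]$, $\beta<1/16$, $N\ge d+t$ and $1\le q\le N$, and set
$$
\Lambda:=\sqrt{\frac{\eps(d+t)}{N}}+\min\left\{1,\frac{dq+t}{N}\right\}.
$$
\begin{itemize}
\item[(a)] If $q\ge d$, then for any adversarial regions there is a deterministic method $\calD'\mapsto\widehat w$ such that, for every $\prob$ of level $\eps$ and every $q$-attack, $\Risk(\mathcal P(\widehat w))\le\eps+C\Lambda$ with probability at least $1-\beta$.
\item[(b)] There are finite adversarial regions, which perturb only the input, with the following property. For every method, possibly randomized, that returns a band $\mathcal P=\{(u,y):|y-h(u)|\le1/2\}$ around an arbitrary function $h$, there are a $\prob$ of level $\eps$ and a $q$-attack under which $\Risk(\mathcal P)\ge\eps+\Lambda/C$ with probability greater than $\beta$. \fin
\end{itemize}
\end{theorem}
\begin{proof} See Section \ref{sec:proof-svr}. \end{proof}

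To interpret the result, take $q=\eta N$ and let $N$ grow. With $\eta=0$, the excess risk can be made to vanish whatever the regions are. With $A_\delta=\{\delta\}$, the bands form a VC class, and minimizing the empirical risk gives an excess of at most $2\eta+o(1)$. With both attacks, the optimal excess is of order $\min\{1,d\eta\}$. Thus control of a fraction $1/d$ of the data forces a constant risk, although the bands contain a perfect predictor when $\eps=0$.

\begin{remark}[classification]
The construction behind the term $dq/N$ also applies to binary classification, for a class of VC dimension $\lfloor d/2\rfloor$; see Section \ref{sec:lower-attack}. For VC classes and $\eps=0$, the order $dq/N$ is attained in expectation by the voting argument of \cite{HKMMM}. Train the learner of \cite{HS26} on $4q+1$ disjoint blocks and take the majority. Any mistake of the majority is shared by $q+1$ learners with untouched blocks, so its risk is at most four times the average risk that the learners have on the genuine data. \fin
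\end{remark}

\begin{remark}[scope of the result]
The regions in part (b) vary with $\delta$ and involve a number of inputs that is exponential in $N$. More regular regions may allow a smaller risk. For $1\le q<d$, our upper bound has $d^2/N$ in place of $dq/N$, and we do not know whether this is necessary. \fin
\end{remark}

\section{Design through convex optimization}\label{sec:convex}

\subsection{The setup}

Data points now belong to a generic space $\Delta$, with arbitrary regions $A_\delta\subseteq\Delta$. Decisions $\theta$ belong to a convex set $\Theta\subseteq\R^d$. The cost $c(\theta)$ is convex, and so is $f(\theta,\delta)$ as a function of $\theta$. Let
$$
V(\theta):=\{\delta: f(\theta,\tilde\delta)>0\text{ for some }\tilde\delta\in A_\delta\},\qquad \Risk(\theta):=\prob(V(\theta)).
$$
We say that $\theta$ \emph{violates} $\delta$ if $\delta\in V(\theta)$, and that it \emph{satisfies} $\delta$ otherwise. The decisions that satisfy a given $\delta$ form a convex set. A list of points is \emph{feasible} if some decision satisfies all of them.

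Decisions are ordered by cost. Ties are broken by finitely many convex functionals in succession, the last of which are the coordinates of $\theta$. This defines a total order $\prec$.

\begin{assumption}\label{as:exist}
For every feasible finite list $Z$, the empty one included, there is a $\prec$-smallest decision that satisfies $Z$. It is denoted by $\sol(Z)$. \fin
\end{assumption}

The assumption holds if $\Theta$ is compact and the functions involved are continuous in $\theta$. No condition is placed on $\prob$.

\subsection{The design and its risk}

A random subsample of size $\beta N/q$ avoids all forged points with probability at least $1-\beta$. However, solving on it only gives a risk of order $dq/(\beta N)$, which is of no use when $\beta$ is small. We look instead for one decision that is justified under \emph{every} hypothesis on which points were forged.

Write $\calD'_S$ for the sublist of $\calD'$ indexed by $S\subseteq[N]$. The user chooses an integer $k\ge0$ and first solves
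\begin{equation}\label{eq:program}
\theta^\ast:=\text{the $\prec$-smallest decision that violates at most $k$ points of $\calD'$}.
\end{equation}
Let $T$ be the set of the indices of the points of $\calD'$ that $\theta^\ast$ satisfies. The decision $\theta^\ast$ may be dictated by forged points, so it is replaced by one of the following kind.

\begin{definition}[Sanitized decision]\label{def:sanitized}
A decision $\widehat\theta$ is sanitized if, for every $B_0\subseteq[N]$ with $|B_0|\le q$, there are $B_1,\ldots,B_d\subseteq[N]$, each of size at most $q$, such that
$$
\widehat\theta\in\mathrm{conv}\left\{\sol\big(\calD'_{T\setminus(B_0\cup\cdots\cup B_l)}\big):\ l=0,1,\ldots,d\right\}.
$$
\fin
\end{definition}

This condition involves only observed quantities. It asks that many non-convex sets, one for each $B_0$, have a point in common.

\begin{proposition}\label{prop:exist}
If \eqref{eq:program} is feasible, a sanitized decision exists. \fin
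\end{proposition}

\begin{theorem}\label{th:convex}
Let Assumption \ref{as:exist} hold and let $q\ge1$. For every $\prob$ and every $q$-attack, the following holds with probability at least $1-\beta$: if \eqref{eq:program} is feasible, every sanitized decision $\widehat\theta$ satisfies $c(\widehat\theta)\le c(\theta^\ast)$ and
$$
\Risk(\widehat\theta)\le\frac kN+C\,\frac{\sqrt{k(d+t)}+d(q+d)+t}{N}.
$$
\fin
\end{theorem}

\begin{corollary}[Design for a prescribed risk]\label{cor:design}
In the setting of Theorem \ref{th:convex}, let $\theta^\circ$ be any fixed decision with $\Risk(\theta^\circ)\le\eps$, and take $k=q+\lceil\eps N+\sqrt{2\eps Nt}+t\rceil$. With probability at least $1-2\beta$, program \eqref{eq:program} is feasible and every sanitized decision satisfies
$$
c(\widehat\theta)\le c(\theta^\circ),\qquad
\Risk(\widehat\theta)\le\eps+C\left(\sqrt{\frac{\eps(d+t)}{N}}+\frac{d(q+d)+t}{N}\right).
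$$
\fin
\end{corollary}
\begin{proof} For these three statements, see Section \ref{sec:proof-convex}. \end{proof}

\begin{remark}[constants and computation]\label{rmk:explicit}
The constant $C$ given by the proof is large. An explicit certificate, with a worse remainder, is also available. If $n:=N-d(d+1)>0$, then with probability at least $1-\beta$ every sanitized decision satisfies
\begin{equation}\label{eq:explicit}
\Risk(\widehat\theta)\le\frac{k+(d+1)q}{n}+\sqrt{\frac{d(d+1)\ln(N+1)+t}{2n}}.
\end{equation}
A sanitized decision can be found by solving finitely many convex programs and linear feasibility problems. We make no claim of computational efficiency. \fin
\end{remark}

\section{Discarding data in arbitrary learning schemes}\label{sec:general}

In Theorem \ref{th:convex}, the attacker influences which points are discarded. The classical bound for arbitrary discarding, \cite{CamGar11}, contains a binomial coefficient that would add a logarithm under the square root. This section shows how to avoid it.

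Here $\Theta$ is any set, $V(\theta)\subseteq\Delta$ is arbitrary, and $\Risk(\theta)=\prob(V(\theta))$. Every zero-one loss is therefore covered. We are given a family of \emph{admissible} lists, closed under taking sublists, and a map $\M$ from finite lists to $\Theta$. The map may use an independent random seed.

\begin{assumption}[Leave-one-out bound]\label{as:loo}
There are $d\ge1$ and $\alpha\ge0$ such that, for every admissible list $(z_1,\ldots,z_n)$, the expected number of indices $i$ for which $\M(z_1,\ldots,z_{i-1},z_{i+1},\ldots,z_n)$ violates $z_i$ is at most $d+\alpha n$. \fin
\end{assumption}

Let $\calD$ be i.i.d., and let $T\subseteq[N]$ be selected by \emph{any} data-dependent rule such that $\calD_T$ is admissible. Put $k=N-|T|$. Let $\bar p$ be the largest power of $1/2$ with $\bar p\le1/8$ and $\alpha N\bar p\le d$. Let $p_0$ be the largest power of $1/2$ with $p_0\le\bar p$ and $kp_0\le d$. Set $p_j=2^jp_0$ for $j=0,\ldots,J$, where $p_J=\bar p$. Independently for each \emph{level} $j$, proceed as follows.
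\begin{enumerate}
\item Form $I_j$ by including each index of $T$ independently with probability $p_j$.
\item Compute $\theta_j=\M(\calD_{I_j})$ and $W_j=\{i\in[N]\setminus I_j:\delta_i\in V(\theta_j)\}$.
\item Accept if $|W_j\cap T|\le4d/p_j$. Otherwise, return to step 1 with fresh randomness.
\end{enumerate}
The output $\bar\theta$ is the first $\theta_j$ with $|W_j|\le k$, or $\theta_J$ if there is none. Each level takes at most two trials on average, so $\M$ is called $O(\ln(2+k/d))$ times on average.

\begin{theorem}\label{th:general}
Under Assumption \ref{as:loo}, for every $\prob$ and every $\bar k\ge0$, with probability at least $1-\beta$ either $k>\bar k$ or
$$
\Risk(\bar\theta)\le\frac kN+C\left(\frac{\sqrt{\bar k(d+t)}+d+t}{N}+\alpha\right).
$$
\fin
\end{theorem}

\begin{corollary}[From realizable to agnostic learning]\label{cor:reduction}
Let $\mathcal H\subseteq\Theta$ be nonempty, $m\ge1$ and $\gamma>0$. Suppose that a learner, given $m$ examples, attains risk at most $\gamma$ with probability at least $1/2$ under every finitely supported distribution for which some element of $\mathcal H$ has zero risk. Then there is a randomized learner, which returns an output of the first one, with the following property. For every $\prob$, with $\eps=\inf_{\theta\in\mathcal H}\Risk(\theta)$, it attains risk at most $\eps+C\gamma$ with probability at least $1-\beta$ as soon as
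$$
N\ge\left(1+\frac\eps\gamma\right)\left(m+\frac{1+t}{\gamma}\right).
$$
\fin
\end{corollary}
\begin{proof} For both statements, see Section \ref{sec:proof-general}. \end{proof}

The black-box reduction of \cite{HKLM}, see also \cite{HMS}, uses a number of examples of order $m/\gamma^2$, although it also applies to restricted families of distributions. Reductions through boosting, \cite{DMY}, need majority votes and lose logarithmic factors. Optimal agnostic rates were recently obtained for VC classes, \cite{MQZ}, their adversarial version, \cite{HS26}, and partial concept classes, \cite{Zou}, by arguments tailored to those settings. Corollary \ref{cor:reduction} uses no structure of the problem. Its factor $1+\eps/\gamma$ cannot be improved in general, as the lower bounds for VC classes show, \cite{DevLug}.

\section{Proof of Theorem \ref{th:general} and Corollary \ref{cor:reduction}}\label{sec:proof-general}

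\subsection{Some preliminary facts}

By the Chernoff and Bernstein inequalities, if $X$ is binomial with mean $\mu$, each of the bounds
\begin{equation}\label{eq:binomial}
X\ge\mu-\sqrt{2\mu x},\qquad X\le\mu+\sqrt{2\mu x}+x,\qquad X\le2\mu+x
\end{equation}
fails with probability at most $e^{-x}$. If the rule that selects $T$ is randomized, we condition on its randomness.

Fix $\calD$ and consider one trial $(I,W)$ with rate $p\le\bar p$. Adding an index $i\in T\setminus I$ to $I$ multiplies the probability of the set by $p/(1-p)$. As in the sampling lemma of \cite{GW}, Assumption \ref{as:loo} then gives
$$
\E|W\cap T|\le\frac{1-p}{p}\,\E\big[d+\alpha|I|\big]\le\frac{2d}{p}.
$$
By Markov's inequality, \emph{each trial is accepted with probability at least $1/2$}.

Put $b_j=d/p_j$ and $T^c=[N]\setminus T$. Then $b_{j-1}=2b_j$, $k\le b_0$, and
\begin{equation}\label{eq:basic}
\alpha N\le b_J\le\max\{8d,2\alpha N\},\qquad |W_j\cap T|\le4b_j,\qquad |T^c\setminus W_j|=k-|W_j|+|W_j\cap T|.
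\end{equation}
Let $g_j=\max\{0,|T^c\setminus W_j|-8b_j\}$, and call level $j$ \emph{tight} if $g_j=0$. We shall prove the following.

\begin{proposition}\label{prop:chain}
With probability at least $1-\beta$, if $k\le\bar k$, then every level $j$ whose predecessors are all tight satisfies
$$
N\,\Risk(\theta_j)\le\max\{k,|W_j|\}+C\Big(\sqrt{\bar k(d+t)}+d+t+\alpha N\Big).
$$
\fin
\end{proposition}

Theorem \ref{th:general} follows from this proposition. Indeed, each level $l$ before the returned one has $|W_l|>k$, and is tight by \eqref{eq:basic}. The returned level has $|W_j|\le k+4b_J$. \\

\noindent{\bf Rationale behind the proof.} The subsamples depend on the data through $T$, which is arbitrary. At a tight level, however, $W_{j-1}$ is a good approximation of $T^c$. Sampling from $T$ is then close to sampling from all of $[N]$ at a reduced rate on $W_{j-1}$, and the latter leaves the unsampled points independent. We compare the two experiments by a change of measure and add up the increments of the risk from one level to the next. Changes of measure are also combined with chaining in \cite{AB}, and random subsamples are used in \cite{Cannon,HS26}. \\

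For levels $a\le j$ with fixed rates, the \emph{reference experiment} is as follows. Each index of $[N]$ enters $I_a$ independently with probability $p_a$. For $a<l\le j$, each index enters $I_l$ independently, with probability $p_a$ if it belongs to $W_{l-1}$ and $p_l$ otherwise. The quantities $\theta_l$ and $W_l$ are defined as in step 2, and there is no acceptance test. In either experiment, put $U=[N]\setminus(I_a\cup\cdots\cup I_j)$.

\begin{lemma}[Concentration in the reference experiment]\label{lem:ref}
Let $E\subseteq\Delta$ be determined by $\theta_a,\ldots,\theta_j$, let $n_E=|\{i\in U:\delta_i\in E\}|$, and let $\varphi(z)=8(2p_jz+\sqrt{zx}+x)$, where $x>0$. In the reference experiment, with probability at least $1-3e^{-x}$, for all $z\ge0$,
\begin{equation}\label{eq:ref}
n_E\le z\ \Rightarrow\ N\prob(E)\le z+\varphi(z),\qquad n_E\ge z\ \Rightarrow\ N\prob(E)\ge z-\varphi(z).
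\end{equation}
\fin
\end{lemma}

\begin{proof}
Put $\sigma=2p_j\le1/4$, so that $\sum_{l=a}^jp_l\le\sigma$. Condition on the seeds and fix a value of $(I_a,\ldots,I_j)$. Then $\theta_a,\ldots,\theta_j$ depend only on the sampled points. The probability of this value given $\calD$ is a function of the sampled points multiplied by $\prod_{i\in U}\psi(\delta_i)$. Here $\psi(\delta)\in[1-\sigma,1]$ is the product over the levels of the probabilities of not sampling a point equal to $\delta$, and the function $\psi$ depends only on the sampled points.

Hence, given the seeds, the sets and the sampled points, the $\delta_i$ with $i\in U$ are i.i.d., with a density between $1-\sigma$ and $1/(1-\sigma)$ with respect to $\prob$. So $n_E$ is conditionally binomial, with mean $\mu$ satisfying
$$
(1-\sigma)|U|\,\prob(E)\le\mu\le|U|\,\prob(E)/(1-\sigma).
$$
Moreover, $N-|U|$ is stochastically dominated by a binomial variable with mean $\sigma N$. By \eqref{eq:binomial}, with probability at least $1-3e^{-x}$,
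$$
\mu-\sqrt{2\mu x}\le n_E\le\mu+\sqrt{2\mu x}+x,\qquad N-|U|\le2\sigma N+x.
$$
If $n_E\ge z$, then $\mu\ge z-\sqrt{2zx}-x$, and $N\prob(E)\ge(1-\sigma)\mu\ge z-\varphi(z)$.

If $n_E\le z$, then $\mu\le z+\sqrt{2zx}+2x$. Also, $N\prob(E)\le\mu/(1-\sigma)+2\sigma N\prob(E)+x$. Since $\sigma\le1/4$, this gives $N\prob(E)\le(1+8\sigma)\mu+2x\le z+\varphi(z)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:chain}}

Fix a possible value of $p_0$, and work on the event that this value occurs. Put $\kappa=b_0$ and $\nu=d+t\ge1$. Let $j_0$ be the largest $j\le J$ such that $p_j\kappa=2^jd\le\nu$. Given $\calD$, the accepted subsample and seed of each level have a density at most $2$ with respect to the law of a single trial, and the levels are independent. We shall use $(1-p)^{-1}\le e^{2p}$ for $p\le1/2$. \\

\noindent{\bf Levels $j\le j_0$.} Compare level $j$ with the reference experiment having $a=j$. The likelihood ratio is at most $2(1-p_j)^{-k}\le e^{3\nu}$. Apply Lemma \ref{lem:ref} with $E=V(\theta_j)$, $x=7\nu$ and $z=n_E=|W_j|\le5\kappa$. There are $j_0+1\le2^{j_0}\le e^\nu$ such levels. Thus, except with probability $3e^{-3\nu}$,
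\begin{equation}\label{eq:root}
N\,\Risk(\theta_j)\le|W_j|+C(\sqrt{\kappa\nu}+\nu)\qquad\text{for all }j\le j_0.
\end{equation}

\noindent{\bf Levels $j=j_0+r$ with $r\ge1$: change of measure.} Let $l\ne h$ be levels with $l\le h+1$. Given $\calD$ and level $h$, the size of $I_l\cap W_h$ in a single trial is binomial with mean at most $4b_hp_l\le8d$. Therefore
$$
\E\,e^{|I_l\cap W_h|}\le2e^{8d(e-1)}\le e^{15\nu}.
$$
Except with probability $2re^{-5\nu r}\le e^{-3\nu r}$, it follows that
\begin{equation}\label{eq:overlap}
\begin{aligned}
|I_l\cap W_{l-1}|&\le20\nu r\quad\text{for }j_0<l\le j,\\
|I_l\cap W_{j-1}|&\le20\nu r\quad\text{for }j_0\le l\le j,\ l\ne j-1.
\end{aligned}
\end{equation}

Suppose that \eqref{eq:overlap} holds and that levels $j_0,\ldots,j-1$ are tight. Compare levels $j_0,\ldots,j$ with the reference experiment having $a=j_0$. Level $a$ contributes at most $e^{3\nu}$ to the likelihood ratio. At a level $l>a$, apart from the factor $2$ due to acceptance, an index contributes:
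\begin{itemize}
\item[-] $1$, if it is in $T\setminus W_{l-1}$;
\item[-] $p_l/p_a\le e^r$ if it is in $T\cap W_{l-1}$ and is sampled, and at most $1$ if it is there and is not;
\item[-] $(1-p_a)^{-1}$, if it is in $T^c\cap W_{l-1}$;
\item[-] $(1-p_l)^{-1}$, if it is in $T^c\setminus W_{l-1}$, a set of size at most $16b_l$ by tightness.
\end{itemize}
Level $l$ thus contributes at most $2e^{20\nu r^2}e^{2\nu}e^{32d}\le e^{55\nu r^2}$, and the whole ratio is at most $e^{58\nu r^3}$.

Apply Lemma \ref{lem:ref} with $x=62\nu r^3$ to
$$
E_+=V(\theta_j)\setminus V(\theta_{j-1}),\qquad E_-=V(\theta_{j-1})\setminus V(\theta_j).
$$
In the actual experiment, the probability that \eqref{eq:overlap} and tightness hold while \eqref{eq:ref} fails for $E_+$ or $E_-$ is at most $6e^{-4\nu r^3}$. All the exceptional events introduced so far have total probability at most
$$
3e^{-3\nu}+\sum_{r\ge1}\big(e^{-3\nu r}+6e^{-4\nu r}\big)\le e^{-\nu}\le e^{-t}.
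$$

\noindent{\bf Adding up the increments.} Work outside these events, and let the predecessors of $j=j_0+r$ be tight. Put
$$
z_+=|W_j\setminus W_{j-1}|,\qquad z_-=\max\{0,\ |W_{j-1}\setminus W_j|-g_j-20\nu r^2\}.
$$
Clearly $n_{E_+}\le z_+$. By \eqref{eq:overlap} and $W_{j-1}\cap I_{j-1}=\emptyset$, at most $20\nu r^2$ indices of $W_{j-1}$ lie outside $U$, so $n_{E_-}\ge z_-$. Furthermore,
$$
z_+\le|W_j\cap T|+|T^c\setminus W_{j-1}|\le20b_j,\qquad
|W_{j-1}\setminus W_j|\le|W_{j-1}\cap T|+|T^c\setminus W_j|\le16b_j+g_j,
$$
so that $z_-\le20b_j$ as well. By \eqref{eq:ref},
\begin{equation}\label{eq:link}
N\,\Risk(\theta_j)-N\,\Risk(\theta_{j-1})\le|W_j|+g_j-|W_{j-1}|+20\nu r^2+2\varphi(20b_j).
\end{equation}
We have $b_j\le2^{-r}\kappa$. Also $\kappa/8\ge p_j\kappa>2^{r-1}\nu$, whence $\nu\le2^{-r}\kappa$. The last two terms of \eqref{eq:link} therefore total at most $Cr^32^{-r/2}\sqrt{\kappa\nu}$, which is summable in $r$.

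Add \eqref{eq:root} at level $j_0$ to the inequalities \eqref{eq:link} up to level $j$, recalling that $g_l=0$ for $l<j$. If $g_j>0$, then \eqref{eq:basic} gives $|W_j|+g_j\le k$. Hence, in all cases,
\begin{equation}\label{eq:fixed}
N\,\Risk(\theta_j)\le\max\{k,|W_j|\}+C(\sqrt{\kappa\nu}+\nu).
\end{equation}

\noindent{\bf Letting $p_0$ vary.} If $k\le\bar k$, then $1\le\kappa\le\bar\kappa:=\max\{2\bar k,8d,2\alpha N\}$. Number the possible values of $\kappa$ in decreasing order by $i=0,1,\ldots$, so that the $i$-th is at most $2^{-i}\bar\kappa$ and $i\le\log_2\bar\kappa$. For the $i$-th value, use \eqref{eq:fixed} with $t+i+1$ in place of $t$. The failure probabilities sum to at most $\beta$. Every remainder is at most $C(\sqrt{\bar\kappa\nu}+\nu)\le C(\sqrt{\bar k\nu}+\nu+\alpha N)$. \qed

\subsection{Proof of Corollary \ref{cor:reduction}}

Call a list admissible if some element of $\mathcal H$ satisfies it. For a nonempty admissible list $Z=(z_1,\ldots,z_n)$, let $Q_Z$ give mass $1/\max\{m,n\}$ to each of the positions $2,\ldots,n$, and the remaining mass to position $1$. Define $\M(Z)$ by running the given learner on $m$ draws from $Q_Z$, and repeating until the output has $Q_Z$-risk at most $\gamma$. Each run succeeds with probability at least $1/2$. On all other lists, $\M$ returns a fixed output of the learner.

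To verify Assumption \ref{as:loo}, let $n\ge2$ and $\rho=1/(1+\max\{m,n-1\})$. Let $Q$ give mass $\rho$ to each of the positions $2,\ldots,n$, and the rest to position $1$. Let $\theta$ be the output of the learner on $m$ draws from $Q$. For $i\ge2$, these draws miss position $i$ with probability $(1-\rho)^m\ge1/e$. Given that they do, they are i.i.d.\ from $Q_{Z^{-i}}$, where $Z^{-i}$ is $Z$ without $z_i$. A $Q_{Z^{-i}}$-risk of at most $\gamma$ implies a $Q$-risk of at most $\gamma+\rho$. Therefore
$$
\Pr\{z_i\in V(\M(Z^{-i}))\}\le2e\,\Pr\{z_i\in V(\theta),\ Q(V(\theta))\le\gamma+\rho\}.
$$
The sum over $i\ge2$ is at most $2e(\gamma+\rho)/\rho\le2e(\gamma(m+n)+1)$. Adding $1$ for $i=1$, Assumption \ref{as:loo} holds with $d=7+6\gamma m$ and $\alpha=6\gamma$.

Let $T$ index a largest admissible sublist of $\calD$. The condition on $N$ gives $d+t\le CN\gamma^2/(\eps+\gamma)$. Applying \eqref{eq:binomial} to an element of $\mathcal H$ with risk at most $\eps+\gamma$, we get $k\le\bar k:=N(\eps+C\gamma)$ with probability at least $1-\beta/2$. Theorem \ref{th:general}, used with $\beta/2$, concludes the proof. \qed

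\section{Proof of Theorem \ref{th:convex} and related statements}\label{sec:proof-convex}

\subsection{Proof of Proposition \ref{prop:exist}}

The aim of landing in the convex hull of uncorrupted values is familiar from Byzantine vector consensus, \cite{VG}. The use of a cover of small multiplicity is related to the topological center point theorem of \cite{Karasev}.

For $B\subseteq[N]$, write $\theta_B=\sol(\calD'_{T\setminus B})$. Let $K$ be the convex hull of all these points, a polytope of dimension at most $d$. Let $\mathcal B$ be the family of the subsets of $[N]$ of size at most $q$. Define $G:[0,1]^{\mathcal B}\to K$ by
$$
G(x)=\int_0^1\theta_{B(x,s)}\,\mathrm ds,\qquad B(x,s)=\bigcup\{B\in\mathcal B: x_B\ge s\}.
$$
We have $B(x,s)=B(x',s)$ unless $s$ lies between $x_B$ and $x'_B$ for some $B$. Hence $G$ is continuous.

For $B_0\in\mathcal B$, let $K_{B_0}$ be the set of the points that meet the condition of Definition \ref{def:sanitized} for this $B_0$. It is a finite union of polytopes, and so it is closed. Suppose that these sets have no common point. Then the sets $K\setminus K_B$, $B\in\mathcal B$, form an open cover of $K$. By Lebesgue's number lemma, $K$ has a triangulation such that, for each vertex $v$, all the simplices containing $v$ lie in one set $K\setminus K_{B_v}$. Let $\lambda_v(\theta)$ be the barycentric coordinates in this triangulation, and define
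$$
x_B(\theta)=\frac{\max\{\lambda_v(\theta):B_v=B\}}{\max_v\lambda_v(\theta)},\qquad B\in\mathcal B,
$$
where an empty maximum is $0$. The map $\theta\mapsto x(\theta)$ is continuous. Each $x(\theta)$ has at most $d+1$ nonzero entries, the largest of which is $1$. Moreover, $x_B(\theta)>0$ implies $\theta\notin K_B$.

By Brouwer's theorem, some $\theta\in K$ satisfies $\theta=G(x(\theta))$. List the sets with $x_B(\theta)>0$ as $B_0,B_1,\ldots$ in order of non-increasing entries, and pad the list with empty sets up to $B_d$. Since $x_{B_0}(\theta)=1$, every $B(x(\theta),s)$ with $s\in(0,1]$ has the form $B_0\cup\cdots\cup B_l$ with $0\le l\le d$. Thus $\theta=G(x(\theta))\in K_{B_0}$, which contradicts $x_{B_0}(\theta)>0$. \qed

\subsection{Nested solutions}

For a finite list $Z$, let $\mathrm{Sol}(Z)$ be the set of the solutions of its feasible sublists. Let $v_Z(\theta)$ be the number of points of $Z$ that $\theta$ violates. The next lemma collects two standard facts; compare \cite{CalCam} and \cite{CS}.

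\begin{lemma}[Bases and counting]\label{lem:basis}
Every feasible list has a sublist of at most $d$ points, called a basis, with the same solution. Moreover, for every finite list $Z$ and every $s\in(0,1]$,
\begin{equation}\label{eq:count}
\sum_{\theta\in\mathrm{Sol}(Z)}(3/4)^{s\,v_Z(\theta)}\le(4/s)^d .
\end{equation}
\fin
\end{lemma}

\begin{proof}
The decisions that strictly precede the solution of a feasible list form a convex set, because $\prec$ is lexicographic in convex functionals. This set and the convex sets defined by the points of the list have empty intersection. By Helly's theorem, some subfamily of at most $d+1$ of them also has empty intersection. The subfamily includes the first set, since the others have a common point. Its remaining members give a basis.

Next, keep each point of $Z$ independently with probability $p=1-(3/4)^s\ge s/4$. For $\theta\in\mathrm{Sol}(Z)$, with probability at least $p^d(1-p)^{v_Z(\theta)}$ we keep a basis of $\theta$ and no point that $\theta$ violates. In that case the kept list is feasible and has solution $\theta$. These events are disjoint for different $\theta$, which proves \eqref{eq:count}.
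\end{proof}

\begin{lemma}[Risk of nested solutions]\label{lem:nested}
Fix $\bar k,r\ge0$. With probability at least $1-\beta$, the following holds for all index sets $S$ and $S_0\supseteq S_1\supseteq\cdots\supseteq S_d$ of feasible sublists of $\calD$. Put $\vartheta=\sol(\calD_S)$, $\theta^l=\sol(\calD_{S_l})$ and
$$
E=\big(V(\theta^0)\setminus V(\vartheta)\big)\cup\bigcup_{l=1}^d\big(V(\theta^l)\setminus V(\theta^0)\big).
$$
If $\vartheta$ and $\theta^0$ each violate at most $\bar k$ points of $\calD$, and $E$ contains at most $r$ points of $\calD$, then
$$
N\prob(E)\le C\big(r+d^2+\sqrt{\bar kd}+t\big).
$$
\fin
\end{lemma}

\begin{proof}
Let $L\ge8$, and let $\pi$ be the probability that some tuple $(\vartheta,\theta^0,\ldots,\theta^d)$ meets the hypotheses and has $N\prob(E)\ge L$. Draw a second, independent sample of size $N$. By Chebyshev's inequality, with probability at least $\pi/2$ some tuple meets the hypotheses and has at least $L/2$ points of the second sample in $E$. The probability of this event does not change if the $i$-th points of the two samples are exchanged with probability $1/2$, independently for each $i$. Condition on the pooled list $Z$, so that only the exchanges are random.

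For a tuple, let $Z_l$ be the sublist of $Z$ satisfied by all of $\theta^0,\ldots,\theta^l$. Since the index sets are nested, $\calD_{S_l}$ is a sublist of $Z_{l-1}$. So every tuple that can arise belongs to the family defined by
$$
\vartheta,\theta^0\in\mathrm{Sol}(Z),\qquad\theta^l\in\mathrm{Sol}(Z_{l-1}),\quad l=1,\ldots,d,
$$
which does not depend on the exchanges.

Fix a tuple in this family for which the number $n$ of points of $Z$ in $E$ is at least $L/2$. We also have $n\ge\sum_{l=1}^dv_{Z_{l-1}}(\theta^l)$, because these terms count disjoint groups of points in $E$.

Of any $m$ fixed points of $Z$, let $X$ be the number that end up in the first sample. A point whose partner is not among the $m$ contributes a factor $3/4$ to $\E\,2^{-X}$, and a pair contributes $1/2\le(3/4)^2$. Thus $\Pr\{X\le z\}\le2^z(3/4)^m$. Apply this to the three hypotheses of the lemma. Their joint probability is at most the weighted geometric mean of the three bounds and of $1$, with weights $s$, $s$, $1/2$ and $1/2-2s$, where $s=d/(4(\bar k+d))$. It is therefore at most
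$$
4^{s\bar k}\,2^{r/2}\,(3/4)^{L/8}\,(3/4)^{s\,v_Z(\vartheta)}\,(3/4)^{s\,v_Z(\theta^0)}\prod_{l=1}^d(3/4)^{v_{Z_{l-1}}(\theta^l)/4}.
$$
Sum over $\theta^d,\ldots,\theta^0,\vartheta$, in this order, using \eqref{eq:count}. This gives
$$
\pi/2\le4^{d/4}\,2^{r/2}\,\big(16(1+\bar k/d)\big)^{2d}\,16^{d^2}\,(3/4)^{L/8}.
$$
Since $d\ln(1+\bar k/d)\le\sqrt{\bar kd}$, we get $\pi\le\beta$ for $L=C(r+d^2+\sqrt{\bar kd}+t)$.
\end{proof}

\subsection{The proof}

Suppose that \eqref{eq:program} is feasible. The solution of any sublist of $\calD'_T$ equals or precedes $\theta^\ast$. By convexity of $c$, it follows that $c(\widehat\theta)\le c(\theta^\ast)$.

Let $B_0$ be the set of the positions actually replaced. Put $T_0=T\setminus B_0$ and $k_0=N-|T_0|\le k+q$. The lists $\calD$ and $\calD'$ agree on $T_0$. For $S\subseteq T_0$, the decision $\sol(\calD_S)$ either equals $\theta^\ast$, or precedes it and so violates more than $k$ points of $\calD'$. In both cases it violates at least $N-|T|\ge k_0-q$ points of $\calD'$. Consequently,
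\begin{equation}\label{eq:tight}
v_{\calD}(\sol(\calD_S))\ge k_0-2q\qquad\text{for all }S\subseteq T_0.
\end{equation}

\noindent{\bf An auxiliary decision.} For the sake of the analysis only, run the procedure of Section \ref{sec:general} on the genuine list $\calD$ with retained set $T_0$. (When \eqref{eq:program} is infeasible, take $T_0=\emptyset$.) The admissible lists are the feasible ones, $\M=\sol$ on those lists, and $\alpha=q/N$. Assumption \ref{as:loo} holds, because removing a point outside a basis does not change the solution.

Here $|W_j|=v_{\calD}(\theta_j)$. By \eqref{eq:basic} and \eqref{eq:tight},
$$
|T_0^c\setminus W_j|\le2q+4b_j\le8b_j,
$$
so all levels are tight. Let $\vartheta=\theta_J$. Since $b_J\le8d+2q$, it violates at most $\bar k:=k+9q+32d$ points of $\calD$. By Proposition \ref{prop:chain}, with probability at least $1-\beta/2$,
\begin{equation}\label{eq:anchor}
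N\,\Risk(\vartheta)\le k+C\big(\sqrt{k(d+t)}+d+t+q\big).
\end{equation}

\noindent{\bf The sanitized decision.} Apply Definition \ref{def:sanitized} with the actual set $B_0$. Put $S_l=T\setminus(B_0\cup\cdots\cup B_l)\subseteq T_0$ and $\theta^l=\sol(\calD_{S_l})$. A point satisfied by all of $\theta^0,\ldots,\theta^d$ is satisfied by their convex combination $\widehat\theta$. With $E$ as in Lemma \ref{lem:nested}, we thus have
\begin{equation}\label{eq:cover}
V(\widehat\theta)\subseteq\bigcup_{l=0}^dV(\theta^l)\subseteq V(\vartheta)\cup E.
\end{equation}

We count the points of $\calD$ in $E$. Those in $V(\theta^0)\setminus V(\vartheta)$ have indices in $T_0^c\setminus W_J$, so there are at most $8b_J\le64d+16q$ of them. The others are satisfied by $\theta^0$ and have indices outside $S_d$. By \eqref{eq:tight}, $\theta^0$ satisfies at most $|T_0|+2q$ points. These include the points indexed by $S_d$, and $|S_d|\ge|T_0|-dq$. In total, $E$ contains at most $r:=64d+(d+18)q$ points of $\calD$.

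Lemma \ref{lem:nested} holds with probability at least $1-\beta/2$, simultaneously for all choices of the index sets. Together with \eqref{eq:anchor} and \eqref{eq:cover}, it proves Theorem \ref{th:convex}. \qed \\

\noindent{\bf Proof of Corollary \ref{cor:design}.} By \eqref{eq:binomial}, with probability at least $1-\beta$ the decision $\theta^\circ$ violates at most $k-q$ points of $\calD$, and hence at most $k$ points of $\calD'$. Then \eqref{eq:program} is feasible and $c(\theta^\ast)\le c(\theta^\circ)$. It remains to substitute the value of $k$ in Theorem \ref{th:convex}. \qed \\

\noindent{\bf Proof of \eqref{eq:explicit}.} The decisions $\theta^0,\ldots,\theta^d$ are determined by bases in $\calD$, whose indices can be chosen in at most $(N+1)^{d(d+1)}$ ways. For each choice, fix $n$ other indices. The corresponding points are independent of the set $\bigcup_lV(\theta^l)$ determined by that choice. For the actual choice, at most $N-|S_d|\le k+(d+1)q$ of them lie in this set. Hoeffding's inequality, a union bound and \eqref{eq:cover} give the result. \qed

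\section{Proof of Theorem \ref{th:svr}}\label{sec:proof-svr}

Part (a) is Corollary \ref{cor:design}, used with $\beta/2$, $\Theta=[-1,1]^d$, $c=0$ and $f(w,\delta)=|y-w^\top u|-1/2$. The method returns $w=0$ if \eqref{eq:program} is infeasible. When the minimum in $\Lambda$ equals $1$, the claim is trivial.

For part (b), we prove two lower bounds on the excess risk, for the same regions. The first is of order $\min\{1,dq/N\}$, and the second is of order $\sqrt{\eps(d+t)/N}+(d+t)/N$. The larger of the two is at least $\Lambda/C$.

\subsection{The term due to the joint attack}\label{sec:lower-attack}

{\bf Rationale behind the proof.} There are about $d$ groups of rare points, each small enough to be rewritten by the attacker. One group is replaced by a forgery that is compatible with the training set but conflicts with many future points. The user cannot tell which group this is. Accommodating most groups is likely to incur a constant risk, while giving up most of them costs about $dq/N$. Regions that encode arbitrary subsets come from \cite{MHS}. \\

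\noindent{\bf The regions.} Let $m=\lfloor d/2\rfloor\ge4$. Let $\Sigma$ be a set of $2^{N+3}$ unit vectors in the positive quadrant of $\R^2$. Choose $\tau\in(0,1/2]$ such that distinct elements of $\Sigma$ have inner product at most $1-\tau$. For $\ell\in[m]$ and $\sigma\in\Sigma$, let $v_{\ell,\sigma}\in\R^d$ equal $\sigma$ in the $\ell$-th pair of coordinates and zero elsewhere.

A \emph{rare point of group $\ell$} is a point $(v_{\ell,\sigma},3/2)$. For each $x\subseteq[m]\times\Sigma$, a \emph{common point} $\delta_x=(u_x,1/2-\tau)$ is defined by choosing distinct vectors $u_x$ with nonnegative entries that sum to at most $1/2$. Its region is
$$
A_{\delta_x}=\{\delta_x\}\cup\{(v_{\ell,\sigma},1/2-\tau):(\ell,\sigma)\in x\}.
$$
Every other point has region $\{\delta\}$. The outputs $3/2$ and $1/2-\tau$ differ by more than $1$. So a band that contains $(v_{\ell,\sigma},3/2)$ cannot contain $A_{\delta_x}$ for any $x\ni(\ell,\sigma)$. \\

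\noindent{\bf The distributions.} Let $\rho=\min\{q/(8N),1/(4m)\}$. For $s\in\Sigma^m$, let $\prob_s$ give mass $\rho$ to each $(v_{\ell,s_\ell},3/2)$, and mass $\eps$ to each of $(0,0)$ and $(0,2)$. The remaining mass, at least $1/4$, is spread uniformly over the $\delta_x$ such that $x$ contains no pair $(\ell,s_\ell)$.

The vector $w=\sum_\ell v_{\ell,s_\ell}$ has $w^\top v_{\ell,s_\ell}=1$. At every input in the regions of these common points, $w^\top u\in[0,1-\tau]$. So $\mathcal P(w)$ fails only at $(0,2)$, and $\prob_s$ has level $\eps$. On the other hand, every band misses one of $(0,0)$ and $(0,2)$. \\

\noindent{\bf The attack.} Draw $s$ uniformly, and then $\calD$ from $\prob_s$. The attacker picks $\ell^\ast\in[m]$ uniformly. Let $\Sigma^\ast$ be the set of the $\sigma$ such that $(\ell^\ast,\sigma)\notin x$ for every common point $\delta_x$ in $\calD$. The attacker picks $\sigma^\ast\in\Sigma^\ast$ uniformly, and replaces all rare points of group $\ell^\ast$ by $(v_{\ell^\ast,\sigma^\ast},3/2)$. This takes more than $q$ replacements with probability at most $N\rho/q\le1/8$, and in that case the actual attack does nothing. We analyze the unrestricted attack and subtract $1/8$ at the end.

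Let $s'$ be $s$ with $s_{\ell^\ast}$ replaced by $\sigma^\ast$. Condition on $\ell^\ast$, on the other entries of $s$, on the positions of group $\ell^\ast$ in $\calD$, and on all the other points of $\calD$. Then $s_{\ell^\ast}$ is uniform on $\Sigma^\ast$, just like $\sigma^\ast$. Hence, for each value of $\ell^\ast$, the pair $(s',\calD')$ has the same law as $(s,\calD)$. In particular, it is independent of $\ell^\ast$.

If $\calD$ has $n$ common points, $|\Sigma^\ast|-1$ is binomial with parameters $|\Sigma|-1$ and $2^{-n}$. Therefore
$$
\Pr\{\sigma^\ast=s_{\ell^\ast}\}=\E\big[1/|\Sigma^\ast|\big]\le2^N/|\Sigma|=1/8.
$$

\noindent{\bf The risk.} Let $\mathcal P$ be the band returned on $\calD'$, and let $\Gamma=\{\ell:(v_{\ell,s'_\ell},3/2)\in\mathcal P\}$. Since $\Gamma$ is independent of $\ell^\ast$, with probability at least $1/2$ one of the following occurs.
\begin{itemize}
\item[-] $|\Gamma|<m/2$. Then $\mathcal P$ misses at least $m/2-1\ge m/4$ genuine rare points, and its risk is at least $\eps+m\rho/4$.
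\item[-] $\ell^\ast\in\Gamma$. If also $\sigma^\ast\ne s_{\ell^\ast}$, half of the mass of the common points has $(\ell^\ast,\sigma^\ast)\in x$, and the risk is at least $\eps+1/8\ge\eps+m\rho/4$.
\end{itemize}
So the risk is at least $\eps+m\rho/4$ with probability at least $1/2-1/8-1/8>\beta$. By averaging, the same is true for some fixed $s$. Finally, $m\rho/4\ge\min\{1,dq/N\}/C$.

For classification, label the rare points negative and the common points positive, and use the class whose member $s$ is negative exactly at $v_{1,s_1},\ldots,v_{m,s_m}$. This class has VC dimension $m$. With $(0,0)$ and $(0,2)$ replaced by the two labels at the input $0$, the argument is unchanged.

\subsection{The statistical term}

This part needs no attack and follows classical lines, \cite{DevLug}. Let $a=\max\{d,t\}/(8N)\le1/8$ and $\rho=2\sqrt{\eps a}+a<1/2$, so that $\sqrt{\eps+\rho}-\sqrt\eps=\sqrt a$. Let $e_1,\ldots,e_d$ be the standard basis. For $s\in\{-1,1\}^d$, let $\prob_s$ give mass $(\eps+\rho)/d$ to each $(e_i,s_i)$, mass $\eps/d$ to each $(e_i,-s_i)$, and the rest to $(0,0)$. The choice $w=s$ has risk $\eps$.

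Given a band, let $\widehat s_i=1$ if it contains $(e_i,1)$, and $\widehat s_i=-1$ otherwise. Its risk is at least $\eps+\rho F$, where $F$ is the fraction of indices with $\widehat s_i\ne s_i$. If $s$ and $s'$ differ in $n$ entries, the Hellinger affinity of $\prob_s$ and $\prob_{s'}$ is $1-na/d$. By Le Cam's inequality, \cite[Chapter 2]{Tsybakov}, the two error probabilities of any test between them based on $N$ points sum to at least $\frac12(1-na/d)^{2N}$.

If $d\ge t$, take $n=1$ and average over $s$. This gives $\E F\ge3/16$, so $F\ge1/10$ with probability at least $3/16-1/10>\beta$ for some $s$. If $t>d$, take $s=\pm(1,\ldots,1)$ and test by the majority of the $\widehat s_i$. For one of the two values of $s$, we have $F\ge1/2$ with probability at least $\frac14(1-a)^{2N}\ge\frac14e^{-t/2}>\beta$. In both cases, the excess risk is at least $\rho/10$ with probability greater than $\beta$. \qed

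\end{document}
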